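# A Short Proof of the Approximation Bounds for Sparse Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse kernel regression replaces the full ridge regression solution by a combination of $k$ data points. Zhang proved that greedy, random, and partially greedy choices of these points all come within $O(1/k)$ of the optimal objective value. We give a short proof of this theorem, with a slightly better constant. The exact solution is the mean of $n$ rescaled data points, and a step of the algorithm is at least as good as adding one of them, chosen at random, to a running average. The induction then takes one line.

## 1 Introduction

The predictor of a Gaussian process has one coefficient for each training example, which makes it costly on large data sets. A common remedy is to keep only $k$ examples, chosen greedily or at random. The main result of [Zhang, 2002], Theorem 5.1 there, bounds the resulting loss in the ridge regression objective for three such algorithms. The bound has order $1/k$ and involves neither the sample size nor the conditioning of the Gram matrix.

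The original proof studies a stochastic gradient step whose length is tuned to the current error, and then solves a quadratic recursion. In this paper we compare the algorithm with a running average whose weights are fixed in advance. In the norm defined by the objective, the old error and the new sampling error are orthogonal in expectation, so the error of the average can be computed exactly.

Section 2 reviews earlier work. Sections 3 and 4 fix the notation and the algorithms. Section 5 proves the main theorem; the complete argument consists of Proposition 3.1, Lemma 5.1, and the proof of Theorem 5.1, and uses no outside result. Section 6 treats Zhang's second bound, which concerns a fully corrective greedy method. Section 7 compares the proofs, and Section 8 concludes.

## 2 Previous work

The average of $k$ independent copies of a random vector in a Hilbert space approximates its mean with expected squared error of order $1/k$. The use of this fact for sparse approximation is due to Maurey (see [Pisier, 1981]). Greedy versions were given in [Jones, 1992, Barron, 1993] and developed further in [Barron et al., 2008]. They rest on the observation that a cross term with mean zero is nonpositive for some basis vector. The cancellation in our proof is this classical one.

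For kernel ridge regression, [Zhang, 2002] showed that a uniform average over the data suffices, so that one bound covers greedy and randomized selection. We use the same family of trial points as that paper, with a different step length and a different calculation. Later bounds for the best $k$-term kernel model, of the form $a/k+b/\sqrt{k}$, appear in [Kůrková and Sanguineti, 2008].

We know of no other published proof of Zhang's theorem. The closest general results are in [Griebel and Oswald, 2016, 2018], which treat greedy and random subspace correction for quadratic problems. Those papers already use the energy norm, prescribed averaging weights, and a linear recursion of the kind that appears below. Their derivations of the recursion require estimates that we avoid, as Section 7 explains.

Geometric convergence of greedy selection goes back to [Natarajan, 1995]. For the supplementary result in Section 6 we adapt an argument from [Shalev-Shwartz et al., 2010].

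## 3 Preliminaries

### 3.1 The ridge solution as a mean

Let $x_1,\ldots,x_n$ lie in a real Hilbert space with inner product $v^Tw$ and norm $\|\cdot\|_2$. Let $y_1,\ldots,y_n$ be real numbers, and fix $\lambda>0$. The ridge regression objective is

$$R(w)=\frac1{2n}\sum_{i=1}^n(w^Tx_i-y_i)^2+\frac\lambda2\,w^Tw. \tag{1}$$

Denote its unique minimizer by $\hat w$, and put $\Delta R(w)=R(w)-R(\hat w)$ and $M=\max_i\|x_i\|_2$. The quadratic part of $R$,

$$\|v\|_*^2=\frac1{2n}\sum_{i=1}^n(v^Tx_i)^2+\frac\lambda2\,v^Tv, \tag{2}$$

is the squared norm of an inner product, which we write as $\langle\cdot,\cdot\rangle$. We rescale each data point by its residual:

$$z_i=\frac{y_i-\hat w^Tx_i}{\lambda}\,x_i .$$

The following two facts are standard.

**Proposition 3.1** *We have $\hat w=\frac1n\sum_{i=1}^n z_i$, and $\Delta R(w)=\|w-\hat w\|_*^2$ for all $w$.*

*Proof.* Expanding the squares in (1) gives

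$$R(\hat w+v)=R(\hat w)+\lambda\,v^T\Big(\hat w-\frac1n\sum_{i=1}^n z_i\Big)+\|v\|_*^2 .$$

Since $\hat w$ is a minimizer, the term linear in $v$ vanishes identically. □

### 3.2 Kernel form

For a positive semi-definite kernel $K$, take $x_i$ to be the feature vector of the $i$-th input. Then $x_i^Tx_j$ is a kernel value, and $M^2$ is the largest diagonal entry of the kernel matrix. Nothing below depends on the dimension of the feature space, so the results apply to every such kernel.

## 4 Sparse regression algorithms

We recall the three algorithms of [Zhang, 2002], with the same numbering.

**Algorithm 1** *(Greedy)*

> Start from $w^0=0$. Given $w^k$, let $w^{k+1}$ minimize $R$ among the vectors $\beta w^k+\alpha x_i$ with $\alpha,\beta\in\mathbb R$ and $1\le i\le n$.

**Algorithm 2** *(Random)*

> Sample $k$ indices uniformly. Let $w^k$ minimize $R$ on the span of the corresponding data points.

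**Algorithm 3** *($\kappa$-greedy, $1\le\kappa\le n$)*

> Start from $w^0=0$. Given $w^k$, sample a uniform $\kappa$-element subset $S_{k+1}$ of $\{1,\ldots,n\}$, independently of the past. Let $w^{k+1}$ minimize $R$ among the vectors $\beta w^k+\alpha x_i$ with $\alpha,\beta\in\mathbb R$ and $i\in S_{k+1}$.

Algorithm 1 is the case $\kappa=n$ of Algorithm 3. Ties may be broken by any rule that does not use future draws. Algorithm 2 may sample with replacement or, when $k\le n$, without replacement.

If $\Delta R(0)=0$, all three algorithms return the exact solution $0$. We therefore assume $\Delta R(0)>0$. Then $\hat w\ne0$, so $R(\hat w)$ and $M$ are positive.

## 5 Approximation bounds for the three algorithms

The error is governed by the variance of the rescaled data,

$$\sigma^2=\frac1n\sum_{i=1}^n\|z_i-\hat w\|_*^2 .$$

**Lemma 5.1** $\ \sigma^2\le R(\hat w)M^2(M^2+\lambda)/\lambda^2$.

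*Proof.* Since $|x_i^Tx_j|\le M^2$, definition (2) gives $\|x_i\|_*^2\le M^2(M^2+\lambda)/2$. A variance is at most the second moment, so

$$\sigma^2\le\frac1n\sum_{i=1}^n\|z_i\|_*^2\le\frac{M^2(M^2+\lambda)}{\lambda^2}\cdot\frac1{2n}\sum_{i=1}^n(y_i-\hat w^Tx_i)^2 .$$

The last factor is at most $R(\hat w)$. □

We now prove the main result. Inequality (4) is Theorem 5.1 of [Zhang, 2002].

**Theorem 5.1** *For every positive $B\ge\sigma^2$ and every $k\ge0$, Algorithms 1, 2, and 3 satisfy*

$$E\,\Delta R(w^k)\le\frac{B}{k+B/\Delta R(0)}. \tag{3}$$

*In particular,*

$$E\,\Delta R(w^k)\le\frac{\Delta R(0)(M^2+\lambda)}{\frac{\lambda^2\Delta R(0)}{R(\hat w)M^2+\lambda\Delta R(0)}\,k+(M^2+\lambda)}. \tag{4}$$

*For Algorithm 1, both bounds hold without the expectation.*

*Proof.* Consider Algorithm 3, which includes the deterministic Algorithm 1. Put $m=k+B/\Delta R(0)$, so that (3) reads $E\,\Delta R(w^k)\le B/m$. This is an equality at $k=0$. Suppose it holds at $k$.

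Pick $u$ uniformly from $S_{k+1}$. Then $u$ is uniform on $\{1,\ldots,n\}$ and independent of $w^k$, so $z_u-\hat w$ has mean zero given $w^k$. The running average $(mw^k+z_u)/(m+1)$ is one of the candidates for $w^{k+1}$. By Proposition 3.1,

$$E\,\Delta R(w^{k+1})\le\frac{E\,\|m(w^k-\hat w)+(z_u-\hat w)\|_*^2}{(m+1)^2}=\frac{m^2\,E\,\Delta R(w^k)+\sigma^2}{(m+1)^2}\le\frac{mB+B}{(m+1)^2}=\frac{B}{m+1}. \tag{5}$$

This completes the induction.

When $\kappa=1$, the iterate $w^k$ lies in the span of $k$ independent uniform draws. Algorithm 2 minimizes over that span, so it also satisfies (3). For sampling without replacement, enlarge the set of drawn indices to size $k$ with uniformly chosen unused indices. By symmetry this gives a uniform $k$-element set, and the span can only grow.

Finally, Lemma 5.1 permits $B=(R(\hat w)M^2+\lambda\Delta R(0))(M^2+\lambda)/\lambda^2$, which turns (3) into (4). □

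Lemma 5.1 also permits a smaller $B$, which removes the term $\lambda\Delta R(0)$ from (4).

**Corollary 5.1** *Algorithms 1, 2, and 3 satisfy*

$$E\,\Delta R(w^k)\le\left[\frac1{\Delta R(0)}+\frac{\lambda^2k}{R(\hat w)M^2(M^2+\lambda)}\right]^{-1}\le\frac{R(0)(M^2+\lambda)^2}{\lambda^2k+(M^2+\lambda)^2}.$$

*Proof.* Take $B=R(\hat w)M^2(M^2+\lambda)/\lambda^2$ in (3). Then use $\Delta R(0)\le R(0)$ and $R(\hat w)M^2\le R(0)(M^2+\lambda)$. □

The last expression is Corollary 5.1 of [Zhang, 2002].

The following example shows that (3) with $B=\sigma^2$ is asymptotically attained. Let $e_0,\ldots,e_n$ be orthonormal, and take $x_i=e_0+e_i$ and $y_i=1$ for $1\le i\le n$. By symmetry, each $z_i$ is the same nonzero multiple of $x_i$. The vectors $z_i-\hat w$ sum to zero, so symmetry also gives

$$\langle z_i-\hat w,\hat w\rangle=0,\qquad \langle z_i-\hat w,z_j-\hat w\rangle=-\frac{\sigma^2}{n-1}\quad(i\ne j).$$

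Let $w=\sum_ic_iz_i$ have at most $k$ nonzero coefficients, where $1\le k<n$, and put $s=\sum_ic_i$. Using $\sum_ic_i^2\ge s^2/k$ and minimizing over $s$, we get

$$\Delta R(w)=(1-s)^2\Delta R(0)+\frac{\sigma^2}{n-1}\Big(n\sum_ic_i^2-s^2\Big)\ge\left[\frac1{\Delta R(0)}+\frac{n-1}{n-k}\cdot\frac{k}{\sigma^2}\right]^{-1}.$$

Thus every $k$-term approximation has error at least $(n-k)/(n-1)$ times the bound, and this ratio tends to one as $n\to\infty$. The example concerns the variance form (3); we do not claim that Lemma 5.1 is sharp.

## 6 An additional bound for greedy selection

The second theorem of [Zhang, 2002] concerns a method that refits all coefficients at each step. Section 5 does not depend on it, and we include it for completeness.

**Algorithm 4** *(Subspace greedy)*

> Start from $w^0=0$. At step $k\ge1$, choose $i_k\in\{1,\ldots,n\}$ and $w^k\in\operatorname{span}\{x_{i_1},\ldots,x_{i_k}\}$ jointly to minimize $R(w^k)$.

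Fix a set $J$ of $N$ indices, where $1\le N<n$. Let $V_1=\operatorname{span}\{x_i:i\in J\}$ and $V_2=\operatorname{span}\{x_i:i\notin J\}$.

**Definition 6.1** *Let $\rho\ge1$ be the least constant such that*

$$\sum_{i\in J}a_i^2\|x_i\|_*^2\le\rho\,\Big\|\sum_{i\in J}a_ix_i+v\Big\|_*^2$$

*for all real $a_i$ and all $v\in V_2$. Put $\rho=\infty$ if no such constant exists.*

This is Zhang's measure of orthogonality. The squared norm used there is $2\|\cdot\|_*^2$, and the factor cancels.

**Theorem 6.1** *For all $\bar w\in V_1$ and $k\ge0$, Algorithm 4 satisfies*

$$R(w^k)-R(w^{k+1})\ge\frac{R(w^k)-R(\bar w)}{N\rho}. \tag{6}$$

*Consequently, for every $\gamma>0$,*

$$\Delta R(w^k)\le\max\left((1+\gamma)^2\Delta R(\bar w),\ \Big[1-\frac{\gamma^2}{N(2+\gamma)^2\rho}\Big]^k\Delta R(0)\right). \tag{7}$$

*Proof.* The argument is given in Appendix A. □

Inequality (7) is Theorem 6.1 of [Zhang, 2002].

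## 7 Relationship among the proofs

In our notation, the stochastic gradient step of [Zhang, 2002] sends $w$ to $(1-\lambda\eta)w+\lambda\eta z_u$. That proof chooses $\eta$ as a function of $w$. It then bounds the second moment of $z_u-w$ by passing to the norm $\|\cdot\|_2$ and back, which is the source of the extra term $\lambda\Delta R(0)$ in (4). The resulting recursion is nonlinear. Solving it takes monotonicity of the errors, Jensen's inequality, and an induction based on $4ab\le(a+b)^2$. The single display (5) replaces all these steps, and Lemma 5.1, the one estimate that remains, does not involve the iterates.

In [Griebel and Oswald, 2016, 2018] the recursion is linear, but the coefficient of the new vector in the analysis depends on the current residual, so a cross term must be estimated. The first paper uses a correlation lemma with separate greedy and random cases. Applied to Proposition 3.1, its random case involves the largest residual, whereas (4) needs the mean squared residual. The second paper obtains a mean square bound by expanding an exact line search and absorbing the cross term with the Cauchy–Schwarz and arithmetic–geometric mean inequalities. Its version for one-dimensional subspaces (Theorem 3 there) also uses the square root of a covariance operator. In our setting it gives $(\sigma^2+\Delta R(0))/(k+1)$ for a random method with prescribed shrinkage.

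In (5), the vector $z_u$ does not depend on $w^k$, so the cross term has mean exactly zero and needs no estimate. The dependence on the initial error comes from starting the average at $m=B/\Delta R(0)$, as though the zero vector were already an average of that many samples.

The arguments of [Jones, 1992, Barron, 1993] use the same cancellation to select a good vector from a bounded dictionary by a search over the dictionary. As stated, they do not cover Algorithms 2 and 3. Keeping the expectation in (5) removes the selection step and treats full and partial searches together.

## 8 Summary

We have proved Zhang's $O(1/k)$ bound for all three sparse regression algorithms from one expansion of the objective, one variance estimate, and a one-line induction. The ingredients are classical, and the contribution is the shorter route. It also removes a term from the original constant and gives a variance form of the bound that is asymptotically attained.

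## A Proof of Theorem 6.1

We sum trial steps over the support of $\bar w$ and compare objective values, in the manner of [Shalev-Shwartz et al., 2010]. The values $R(w^k)$ are nonincreasing, which settles the case $\rho=\infty$. Assume $\rho<\infty$.

Put $r=\hat w-w^k$ and $d=\bar w-w^k$. By Proposition 3.1, $w^k$ is the $\langle\cdot,\cdot\rangle$-orthogonal projection of $\hat w$ onto the span of the selected points. Hence $r$ is orthogonal to each of them. Write

$$d=\sum_{i\in J}a_ix_i+v,$$

where $v$ is a combination of selected points with indices outside $J$. Then $v\in V_2$ and $\langle r,v\rangle=0$. Each vector $w^k+a_ix_i/\rho$ with $i\in J$ is a candidate for $w^{k+1}$, so

$$\begin{aligned}
N\big(R(w^k)-R(w^{k+1})\big)
&\ge\sum_{i\in J}\Big(\|r\|_*^2-\|r-a_ix_i/\rho\|_*^2\Big)\\
&=\frac2\rho\langle r,d\rangle-\frac1{\rho^2}\sum_{i\in J}a_i^2\|x_i\|_*^2\\
&\ge\frac{2\langle r,d\rangle-\|d\|_*^2}{\rho}
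=\frac{\|r\|_*^2-\|r-d\|_*^2}{\rho}
=\frac{R(w^k)-R(\bar w)}{\rho}.
\end{aligned}$$

This proves (6).

For (7), suppose that $\Delta R(w^k)>(1+\gamma)^2\Delta R(\bar w)$. By monotonicity the same holds for every $w^j$ with $j<k$, and therefore

$$R(w^j)-R(\bar w)\ge\frac{\gamma(2+\gamma)}{(1+\gamma)^2}\,\Delta R(w^j)\ge\frac{\gamma^2}{(2+\gamma)^2}\,\Delta R(w^j).$$

By (6), each of the first $k$ steps multiplies $\Delta R$ by at most $1-\gamma^2/(N(2+\gamma)^2\rho)$. This proves (7). □

## References

[Barron, 1993] Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39(3):930–945.

[Barron et al., 2008] Barron, A. R., Cohen, A., Dahmen, W., and DeVore, R. A. (2008). Approximation and learning by greedy algorithms. *Ann. Statist.*, 36(1):64–94.

[Griebel and Oswald, 2016] Griebel, M. and Oswald, P. (2016). Schwarz iterative methods: Infinite space splittings. *Constructive Approximation*, 44. arXiv:1501.00938.

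[Griebel and Oswald, 2018] Griebel, M. and Oswald, P. (2018). Stochastic subspace correction in Hilbert space. *Constructive Approximation*, 48. arXiv:1712.02111.

[Jones, 1992] Jones, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.*, 20(1):608–613.

[Kůrková and Sanguineti, 2008] Kůrková, V. and Sanguineti, M. (2008). Approximate minimization of the regularized expected error over kernel models. *Mathematics of Operations Research*, 33(3):747–756.

[Natarajan, 1995] Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM J. Comput.*, 24(2):227–234.

[Pisier, 1981] Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5. École Polytechnique, Palaiseau.

[Shalev-Shwartz et al., 2010] Shalev-Shwartz, S., Srebro, N., and Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 20(6):2807–2832.

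[Zhang, 2002] Zhang, T. (2002). Approximation bounds for some sparse kernel regression algorithms. *Neural Computation*, 14:3013–3042.
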